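# Principal Component Analysis for Strongly Mixing Vector Time Series: The Exact Limit on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis for time series rotates a $p$-variate series into mutually uncorrelated subseries. When the $\alpha$-mixing coefficients decay like $k^{-a}$, the existing theory confines $p$ to a limited power of the sample size $n$. We show that the true limit is $p=n^{(a/4)\log_2n}$, and that the transition there is abrupt. Write $p=n^{\theta(a/4)\log_2n}$, and let $\iota\in[0,1)$ be the sparsity index of the rotation. For $\theta<1$, a subseries with separated eigenvalues can be estimated at the rate $n^{-(2-\iota)\sqrt{1-\theta/2}/4}$ up to logarithms, and this rate is minimax optimal. It remains polynomial as $\theta\uparrow1$. For $\theta>1$ no estimator is consistent, even when the data are bounded.

## 1. Introduction

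A vector time series with many components is hard to model as a whole. Chang, Guo and Yao (2018), cited below as CGY, proposed rotating it so that it breaks into low-dimensional subseries with no correlation between them at any lag. Their method, TS-PCA, obtains the rotation from the eigenvectors of a quadratic function of the autocovariances. Under polynomial $\alpha$-mixing, their Theorem 2 requires $p=o\{n^{(l-1)/2}\}$, where $l$ is tied to the number of finite moments. Its rate also contains a power of $p$.

The method has since been carried to the frequency domain (Sundararajan, 2021) and to matrix series (Han et al., 2024). For polynomial mixing, the Fuk–Nagaev bound used by CGY is still in use; see Section G.2 of Chang et al. (2026). Robust estimators remove the need for high moments. Wang and Tsay (2023) truncate the data and assume geometric mixing. Lerasle and Oliveira (2011) extend the median of means to data that can be coupled with independent blocks. Lovas and Tukora (2026) treat it under $\alpha$-mixing, with a failure probability of order $(n/\log n)^{-a}$. A union bound then again allows only a limited power of $n$.

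This paper determines how large $p$ can be. Put
$$\nu=\log_2n,\qquad \theta=\frac{4\log_2p}{a\nu^2}.\tag{1.1}$$
We find the minimax exponent for $\theta<1$ and prove that consistency is impossible for $\theta>1$.

Neither conclusion follows from a uniform bound on the $p^2$ autocovariances. Such a bound gives an exponent proportional to $\sqrt{1-\theta}$, which vanishes at the limit. The correct exponent is proportional to $\sqrt{1-\theta/2}$, and we reach it by combining two estimators. In the other direction, the $p^2$ products of components are far from free to vary independently, so it is not evident that all of them count. We show that they do by constructing a mixing process from random linear equations over a finite field.

Several ingredients are borrowed. Thresholding follows Bickel and Levina (2008) and CGY, and the power $1-\iota/2$ is familiar from sparse PCA for independent data (Vu and Lei, 2013). Bradley (1990) showed that $\alpha$-mixing amounts to $\rho$-mixing outside small sets. Dyadic recursions for $\rho$-mixing sums are classical (Shao, 1995), and the Cantor-type deletion in Section S.5 comes from Merlevède, Peligrad and Rio (2009). Our finite-field argument adapts the influence calculation of Dobrushin (1968), using angles between subspaces as in Kassabov (2011).

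Section 2 describes the estimator, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the supplement that follows. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\mathbf H|$ for the matrix of absolute values. The column space of $\mathbf H$ is $\mathcal M(\mathbf H)$, and $0^0=0$.

## 2. Methodology

### 2.1. Setting and method

We observe $\mathbf y_1,\dots,\mathbf y_n$ from a weakly stationary series. As in the theory of CGY,
$$\mathbf y_t=\mathbf A\mathbf x_t,\qquad \operatorname{Var}(\mathbf y_t)=\operatorname{Var}(\mathbf x_t)=\mathbf I_p.\tag{2.1}$$
Here $\mathbf x_t$ consists of $q\ge2$ subseries, of dimensions $p_1,\dots,p_q$, that are mutually uncorrelated at all lags. The orthogonal matrix $\mathbf A=(\mathbf A_1,\dots,\mathbf A_q)$ is partitioned accordingly.

Let $\boldsymbol\Sigma_y(k)=(\sigma^{(k)}_{ij})=\operatorname{Cov}(\mathbf y_{t+k},\mathbf y_t)$. For a fixed $k_0\ge1$,
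$$\mathbf W_y=\mathbf I_p+\sum_{k=1}^{k_0}\boldsymbol\Sigma_y(k)\boldsymbol\Sigma_y(k)^T=\mathbf A\operatorname{diag}(\mathbf W_{x,1},\dots,\mathbf W_{x,q})\mathbf A^T.$$
Let $\rho_j$ be the distance from the spectrum of $\mathbf W_{x,j}$ to the spectra of the other blocks. Put $\kappa=\max_{1\le k\le k_0}\|\boldsymbol\Sigma_y(k)\|_2\le1$. The spectrum of $\mathbf W_y$ lies in $[1,1+k_0\kappa^2]$, so $\rho_j\le k_0\kappa^2$.

Given an integer $B$, form $B$ consecutive *batches* of $m=\lfloor n/B\rfloor$ observations. In each batch compute the sample autocovariances, centred at the batch mean and with divisor $m$. Let $\widehat\sigma^{(k)}_{ij}(B)$ be their median over the batches.

The estimator uses integers $B\ge B'$, thresholds $u\ge u'$, and a number $\tau\ge0$.

**Step 1.** Let $\bar\sigma^{(k)}_{ij}$ be the point of the interval $\widehat\sigma^{(k)}_{ij}(B)+[-u/4,u/4]$ nearest to $\widehat\sigma^{(k)}_{ij}(B')$.

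**Step 2.** For each $k$, call an entry *large* if $|\bar\sigma^{(k)}_{ij}|\ge u$, and *moderate* if $u'\le|\bar\sigma^{(k)}_{ij}|<u$. Call a row or column *crowded* if the absolute values of its moderate entries sum to more than $\tau$. Form $\mathbf T_k$ by keeping the large entries and those moderate entries that lie in no crowded row or column. Set the rest to zero.

**Step 3.** Compute orthonormal eigenvectors of $\widehat{\mathbf S}=\mathbf I_p+\sum_{k=1}^{k_0}\mathbf T_k\mathbf T_k^T$, in decreasing order of the eigenvalues.

The median with $B$ batches is reliable for every entry. The median with $B'$ batches is more precise, but it may fail in a small proportion of the rows. Step 2 limits the effect of those rows.

### 2.2. Permutation

Like CGY, we treat the grouping of the eigenvectors as given. Specifically, $\widehat{\mathbf A}_j$ consists of the eigenvectors whose ranks are those of the eigenvalues of $\mathbf W_{x,j}$ within the spectrum of $\mathbf W_y$. These ranks are well defined when $\rho_j>0$. Our lower bounds allow the estimator to know the ranks of the target subseries.

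For $p\times r$ matrices with orthonormal columns, the loss of CGY is
$$D(\mathcal M(\mathbf H_1),\mathcal M(\mathbf H_2))=\{1-r^{-1}\operatorname{tr}(\mathbf H_1\mathbf H_1^T\mathbf H_2\mathbf H_2^T)\}^{1/2}.$$
We write $D_j=D(\mathcal M(\widehat{\mathbf A}_j),\mathcal M(\mathbf A_j))$.

## 3. Theoretical properties

Let $\alpha(k)$ be the supremum of $|\mathbb P(U\cap V)-\mathbb P(U)\mathbb P(V)|$ over all $s$, all $U\in\sigma(\mathbf y_t:t\le s)$ and all $V\in\sigma(\mathbf y_t:t\ge s+k)$. The law of the series may change with $n$, while $\gamma,a,\iota,K_1,K_2$ below are fixed.

**Condition 1.** For some $\gamma>2$, $\sup_{i,t}\mathbb E|y_{i,t}-\mathbb Ey_{i,t}|^{2\gamma}\le K_1$.

**Condition 2.** For some $a>\gamma/(\gamma-2)$, $\alpha(k)\le K_2k^{-a}$ for all $k\ge1$.

**Condition 3.** For some $\iota\in[0,1)$, the entries of $\mathbf A$ satisfy $\max_j\sum_i|a_{ij}|^\iota\le s_1$ and $\max_i\sum_j|a_{ij}|^\iota\le s_2$.

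Put $\delta=s_1s_2\max_jp_j$. Condition 3 is that of CGY. Their Theorem 2 also assumes tails $O\{x^{-2(l+\tau_0)}\}$ and the mixing exponent $a=(l-1)(l+\tau_0)/\tau_0$, with $l>2$ and $\tau_0>0$. These imply Conditions 1 and 2, on taking $\gamma$ slightly below $l+\tau_0$.

### 3.1. Asymptotics when $n\to\infty$ and $\theta<1$

Fix $\theta_0<1$. For $0\le\vartheta\le\theta_0$ and a constant $C_1\ge1$, define
$$K(\vartheta)=\big\lceil\nu(1-\sqrt{1-\vartheta})+C_1(1+\vartheta\log_2\nu)\big\rceil,$$
$$B(\vartheta)=2^{K(\vartheta)+6}\lceil a\nu/2\rceil,\qquad \varepsilon(\vartheta)=\nu^{(1+C_1\vartheta)/2}\,n^{-\sqrt{1-\vartheta}/2}.$$
We need the following tool.

**Proposition 1.** *Under Conditions 1 and 2 there are $C_1,C_2\ge1$, depending only on $\theta_0,k_0$ and the constants in those conditions, with the following property. For large $n$ and every $\vartheta\in[0,\theta_0]$, there is an event $G$ with $\mathbb P(G)\ge1-6/\nu$ such that, for all $i,j$ and $1\le k\le k_0$,*
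$$\mathbb P\Big(G\cap\big\{|\widehat\sigma^{(k)}_{ij}(B(\vartheta))-\sigma^{(k)}_{ij}|>C_2\varepsilon(\vartheta)/4\big\}\Big)\le2^{-\vartheta a\nu^2/2}\,n^{-10}.$$

**Theorem 1.** *Let Conditions 1–3 hold and $\theta\le\theta_0$. Take*
$$B=B(\theta),\quad B'=B(\theta/2),\quad u=C_2\varepsilon(\theta),\quad u'=C_2\varepsilon(\theta/2).$$
*The following statements hold with probability tending to one, uniformly over the laws concerned. The constant $C$ depends only on $k_0$.*

(i) *For any choice of $\tau\ge0$,*
$$\max_j\rho_jD_j\le C\kappa(\delta u^{1-\iota}+\tau).$$

(ii) *If $\tau\ge2\delta u^{1-\iota}$, then simultaneously for all $j$ with $\rho_j\ge16k_0\tau$,*
$$\rho_jD_j\le C\kappa\,s_1^{1/(2-\iota)}\delta^{1/2}(u')^{1-\iota/2}.$$

For the lower bounds, take $K_1,K_2$ sufficiently large in terms of $\gamma$ and $a$. Let $\mathcal P$ be the class of laws satisfying (2.1) and Conditions 1–3 with $\delta\le4$, for which the largest eigenvalue of $\mathbf W_y$ belongs to the first subseries and $\rho_1\ge1/20$. With $\tau=1/\nu$, Theorem 1(ii) gives
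$$D_1=O_p\{\varepsilon(\theta/2)^{1-\iota/2}\}\quad\text{uniformly over }\mathcal P.\tag{3.1}$$

**Theorem 2.** *Let $p\ge n$ and $\theta\le1$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widehat{\mathcal M}}\ \sup_{\mathcal P}\ \mathbb P\Big\{D(\widehat{\mathcal M},\mathcal M(\mathbf A_1))\ge c\big(\nu^{1/2}n^{-\sqrt{1-\theta/2}/2}\big)^{1-\iota/2}\Big\}\ge\frac12,$$
*where the infimum is over all estimators. The bound already holds over the strictly stationary laws in $\mathcal P$ with $p_1=1$.*

**Remark 1.** (i) Theorem 2 of CGY gives $\max_j\rho_jD_j=O_p(\kappa\delta\vartheta_n^{1-\iota}+\delta^2\vartheta_n^{2-2\iota})$, where
$$\vartheta_n=\max\{p^{2/l}n^{-(l-1)/l},(n^{-1}\log p)^{1/2}\}.$$
If $p$ is any fixed power of $n$, then $\varepsilon(\theta)\asymp(n^{-1}\log p)^{1/2}$. Thus Theorem 1(i) with $\tau=0$ removes both the power of $p$ and the restriction on the exponent. For separated subseries, part (ii) also raises the power $1-\iota$ to $1-\iota/2$.

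(ii) The bounds in (3.1) and Theorem 2 differ by a factor of order $\nu^{O(\theta)}$. They agree up to a constant when $\log p=O(\log^2n/\log\log n)$.

(iii) If $p\to\infty$ and $p\le n^{1/4}$, take $B=B'=2\lceil2\log_2p\rceil$, and let $u=u'$ be a large multiple of $(n^{-1}\log p)^{1/2}$. Lemma 1 below and a union bound then replace Proposition 1, and Theorem 1 still holds. Nothing is therefore lost against CGY for slowly growing $p$.

### 3.2. Asymptotics when $n\to\infty$ and $\theta>1$

The exponent in Theorem 2 would vanish only at $\theta=2$. Estimation nevertheless breaks down at $\theta=1$.

**Theorem 3.** *If $\liminf_{n\to\infty}\theta>1$, then*
$$\liminf_{n\to\infty}\ \inf_{\widehat{\mathcal M}}\ \sup_{\mathcal P}\ \mathbb P\big\{D(\widehat{\mathcal M},\mathcal M(\mathbf A_1))\ge2^{-1/2}\big\}\ge\frac12.$$
*The bound already holds over the laws in $\mathcal P$ for which $|y_{i,t}|\le2$, $\mathbf A$ is a permutation matrix, $p_1=2$, and every other $p_j$ equals one.*

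**Remark 2.** For $\iota=0$ and fixed $\theta\in(0,1)$, the minimax rate over $\mathcal P$ is $n^{-\sqrt{1-\theta/2}/2+o(1)}$. As $\theta$ increases to one, the exponent falls from $1/2$ to $1/\sqrt8$. It then jumps to zero.

### 3.3. Asymptotics when $n\to\infty$ and $\log p=O(n^r)$

For completeness, we also cover the mixing condition in Theorem 3 of CGY.

**Condition 4.** For some $r\in(0,1]$ and $K_3,K_4>0$, $\alpha(k)\le K_3\exp(-K_4k^r)$ for all $k\ge1$.

**Theorem 4.** *There are constants $c,C>0$ for which the following hold.*

(i) *Assume Conditions 1, 3 and 4 and $p\to\infty$. Suppose that $\log p\le cn^r$ if $r<1$, or $\log p\le cn/\log n$ if $r=1$. Let $B=B'$ be the least power of two not below $16\log p$, and let $u=u'=C(n^{-1}\log p)^{1/2}$. Then both conclusions of Theorem 1 hold.*

(ii) *Replace Condition 2 in the definition of $\mathcal P$ by Condition 4, with $K_3\ge e^{K_4}$. If $\log p\ge Cn^r$, no estimator of $\mathcal M(\mathbf A_1)$ is uniformly consistent.*

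**Remark 3.** Theorem 3 of CGY needs exponential-type tails. Even for sub-Gaussian data it allows only $\log p=o\{n^{r/(r+2)}\}$.

## 4. Final remarks

Two counts govern TS-PCA under polynomial mixing. Locating a subseries involves all $p^2$ pairs of components, and this fixes the limit on $p$. Refining it involves only a few rows of length $p$, and this fixes the rate. The mismatch between the counts produces the jump.

Some questions remain. We do not settle the case $\theta\to1$, or the logarithmic gap at $r=1$ in Theorem 4. We do not claim that Theorem 1(i) is optimal for vanishing gaps, or that the dependence on a growing $\delta$ is optimal. The series in Theorem 3 is second-order stationary, as the model requires, but is not constructed to be strictly stationary. Finally, as in CGY, the tuning constants depend on the constants in the conditions, and the standardization (2.1) is assumed.

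## Supplementary material: proofs

Auxiliary symbols are local to each section. We use three standard inequalities for variables whose $\sigma$-fields have mixing coefficient $\alpha$ (Rio, 2000):

- $|\operatorname{Cov}(X,Y)|\le4\alpha\|X\|_\infty\|Y\|_\infty$;
- the same bound without the factor 4, when $X,Y\ge0$;
- $|\operatorname{Cov}(X,Y)|\le8\alpha^{1-2/\gamma}\|X\|_\gamma\|Y\|_\gamma$.

### S.1. Proof of Proposition 1

Call a batch *bad* for the entry $(i,j,k)$ if its estimate differs from $\sigma^{(k)}_{ij}$ by more than $C_0m^{-1/2}$. The median can differ by more than this only if at least half the batches are bad.

**Lemma 1.** *There is $C_0$ such that, for $m>k_0$, each batch is bad for a given entry with probability at most $\pi=2^{-13}$. For even $h$, the probability that at least $h/4$ of $h$ consecutive batches are bad is at most $2^{1-h}+h\alpha(m)/\pi$.*

*Proof.* We may take the mean to be zero. Since $\sum_k\alpha(k)^{1-2/\gamma}<\infty$, a sum of at most $m$ consecutive terms $y_{i,t}$, or $y_{i,t+k}y_{j,t}$, has variance $O(m)$. By Cauchy–Schwarz, centring changes the batch estimate by $O(1/m)$ in $L^1$. The $k$ missing terms contribute a bias of at most $k_0/m$. The $L^1$ error is therefore $O(m^{-1/2})$, and Markov's inequality gives the first claim.

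For the second claim, the odd or the even batches must include at least $h/8$ bad ones. Within one parity class, let $\pi_l$ be the conditional probability that batch $l$ is bad, given the earlier batches of that class. The definition of $\alpha$ gives $\pi\,\mathbb P(\pi_l>2\pi)\le\alpha(m)$. Any $s$ of the events $\{l\text{ is bad},\ \pi_l\le2\pi\}$ occur together with probability at most $(2\pi)^s$. Hence at least $h/8$ of them occur with probability at most $2^{h/2}(2\pi)^{h/8}=2^{-h}$. ∎

The next lemma is a quantitative form of the principle in Bradley (1990).

**Lemma 2.** *Let $\mathcal A_1,\mathcal A_2$ be finite $\sigma$-fields with mixing coefficient at most $\alpha$, and let $0<\eta<1$. There are $G_i\in\mathcal A_i$ with $\mathbb P(G_i)\ge1-\eta$ such that, for all $U_i\in\mathcal A_i$,*
$$\mathbb P(U_1\cap G_1\cap U_2\cap G_2)\le Z^2+8\alpha Z/\eta,\qquad Z=\{\mathbb P(U_1)\mathbb P(U_2)\}^{1/2}.$$

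*Proof.* Grothendieck's theorem (Pisier, 2012, Section 2) states that a real bilinear form of norm $N$ on a product of finite-dimensional $\ell_\infty$ spaces is bounded by $2N\|f\|_{L^2(\mu_1)}\|g\|_{L^2(\mu_2)}$, for some probability measures $\mu_1,\mu_2$. Apply it to the covariance, whose norm is at most $4\alpha$.

Let $G_i$ be the union of the atoms on which $\mu_i\le\mathbb P/\eta$. Then $\mathbb P(G_i^c)\le\eta$ and $\mu_i(U_i\cap G_i)\le\mathbb P(U_i)/\eta$. Take $f,g$ to be the indicators of $U_i\cap G_i$. ∎

*Proof of Proposition 1.* Write $K=K(\vartheta)$ and $h=2\lceil a\nu/2\rceil$. For large $n$, $\nu-K\ge c\nu$ with $c=\sqrt{1-\theta_0}/2$. Also $m^{-1/2}=O\{\varepsilon(\vartheta)\}$, which determines $C_2$ once $C_1$ is chosen.

Group the batches into $L=2^{K+5}$ *cells* of $h$ batches. Call a cell bad if at least a quarter of its batches are bad. If half the batches are bad, then at least $L/3$ cells are bad.

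Put $R=hm/\nu^3$. For large $n$, Lemma 1 shows that a cell is bad with probability at most $R^{-a}$. Two intervals of cells separated by $g\ge1$ cells have mixing coefficient at most $(gR)^{-a}$.

*The event $G$.* Let $d$ be the power of two in $[K,2K)$, and put $g_k=\max(1,2^k/d)$ for $0\le k\le K$. A *level-$k$ interval* is an interval $I=(v,v']\subset(0,L]$ with $|I|\ge2^k$ whose endpoints are multiples of $g_k$. For $k\ge1$, a *split* of $I$ is a pair
$$I_1=(v,s],\qquad I_2=(s+g_k,v'],$$
where $g_k$ divides $s$ and both lengths are at least $2^{k-1}$. Both parts are level-$(k-1)$ intervals. With $w=|I|/g_k$, there are at most $w$ splits, and there are none unless $w\ge3$.

For each split, apply Lemma 2 with $\eta=1/(\nu Kw^4)$. The $\sigma$-fields are those generated by the bad-cell events in $I_1$ and in $I_2$, for *all* entries. Call the split *sound* if both resulting events occur.

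Call a cell *spoiled* if it lies in an interval, of any level, that has an unsound split. For given $k$ and $w$, a cell lies in at most $w$ intervals. It is therefore spoiled with probability at most
$$K\sum_{w\ge3}\frac{2w^2}{\nu Kw^4}\le\frac1\nu.$$
Let $G$ be the event that at most $L/6$ cells are spoiled. Then $\mathbb P(G^c)\le6/\nu$.

*A recursive event.* Fix an entry. Let $H_0(I)$ be the event that $I$ contains a bad cell. Let $H_k(I)$ be the event that $I$ has a sound split for which $H_{k-1}(I_1)$ and $H_{k-1}(I_2)$ both occur. It is measurable with respect to the bad-cell events in $I$.

Put $r_0=1$ and $r_k=2r_{k-1}+2g_k$, so that $2^k\le r_k\le5\cdot2^k$. We claim that $H_k(I)$ occurs whenever $I$ contains $r_k$ bad unspoiled cells. Take the first multiple $s$ of $g_k$ for which $(v,s]$ contains at least $r_{k-1}$ such cells. It contains fewer than $r_{k-1}+g_k$, so $(s+g_k,v']$ contains at least $r_{k-1}$. The split is sound because $I$ contains an unspoiled cell. The claim follows by induction.

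Since $L/6\ge r_K$, it remains to bound $\mathbb P\{H_K((0,L])\}$.

*Its probability.* Put $x=|I|/2^k\ge1$ and $\Lambda=16(2\nu)^{a+7}$. We have $w\le2\nu x$ and $g_k\ge2^k/(2\nu)$. Lemma 2 therefore gives
$$\mathbb P\{H_k(I)\}\le\tfrac12\Lambda x^5\max_{\rm splits}Z\{Z+(2^kR)^{-a}\},\tag{S.1}$$
where $Z^2=\mathbb P\{H_{k-1}(I_1)\}\,\mathbb P\{H_{k-1}(I_2)\}$.

Set $\ell_0=a\log_2R$ and $b_0=1$. For $k\ge1$ set
$$\lambda_k=\ell_0+a(k-1),\qquad \ell_k=\ell_{k-1}+\lambda_k-\log_2\Lambda,\qquad b_k=5+(1+\lambda_k/\ell_{k-1})b_{k-1}.$$
For large $n$ we have $\ell_0\asymp\nu$, $\ell_k\ge(k+1)\ell_0/2$ and $\lambda_k\le\ell_{k-1}$.

We show that $\mathbb P\{H_k(I)\}\le2^{-\ell_k}x^{b_k}$. For $k=0$ this is a union bound. If it holds at level $k-1$, the arithmetic–geometric mean inequality gives $Z\le2^{-\ell_{k-1}}x^{b_{k-1}}$. Since $Z\le1$, also
$$Z\le Z^{\lambda_k/\ell_{k-1}}\le2^{-\lambda_k}x^{b_{k-1}\lambda_k/\ell_{k-1}}.$$
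Finally $(2^kR)^{-a}\le2^{-\lambda_k}$. Substitution in (S.1) completes the induction.

The definitions give
$$\frac{b_k}{\ell_k}=\frac5{\ell_k}+\Big(1+\frac{\log_2\Lambda}{\ell_k}\Big)\frac{b_{k-1}}{\ell_{k-1}}.$$
As $\sum_k\ell_k^{-1}=O(\nu^{-1}\log\nu)$ and $\ell_K=O(K\nu)$, it follows that $b_K=O(K\log\nu)$. For the whole interval $x=32$, and $\log_2R=\nu-K-O(\log\nu)$. Hence
$$-\log_2\mathbb P\{H_K((0,L])\}\ge\Psi(K)-CK\log_2\nu,\qquad \Psi(K)=a(K\nu-K^2/2),$$
with $C$ independent of $C_1$ for large $n$.

Let $K_*=\nu(1-\sqrt{1-\vartheta})\le\vartheta\nu$. Then $\Psi(K_*)=\vartheta a\nu^2/2$, and
$$\Psi(K)-\Psi(K_*)\ge acC_1\nu(1+\vartheta\log_2\nu),\qquad K\log_2\nu\le\vartheta\nu\log_2\nu+o(\nu).$$
For large $C_1$ the exponent is at least $\vartheta a\nu^2/2+10\nu$. ∎

### S.2. Proof of Theorem 1

The autocovariances of $\mathbf x_t$ are block diagonal, with entries bounded by one. Subadditivity of $|\cdot|^\iota$ and Condition 3 therefore give
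$$\max_i\sum_l|\sigma^{(k)}_{il}|^\iota\le\delta,\qquad\max_l\sum_i|\sigma^{(k)}_{il}|^\iota\le\delta.\tag{S.2}$$

By (1.1), the bound in Proposition 1 at $\vartheta=\theta$ equals $p^{-2}n^{-10}$. So with probability tending to one, every $\widehat\sigma(B)$ is within $u/4$ of its target $\sigma$. We work on this event. Step 1 then ensures
$$|\bar\sigma-\sigma|\le\min\{u/2,\ |\widehat\sigma(B')-\sigma|\}.$$

If an estimate is within $v/2$ of $\sigma$, thresholding it at $v$ leaves an error of at most
$$\min(|\sigma|,3v/2).\tag{S.3}$$
Also, the spectral norm of a matrix is at most its largest absolute row or column sum. Apply (S.2) and (S.3) to the matrix of large entries, and Step 2 to the moderate entries. With $\mathbf E_k=\mathbf T_k-\boldsymbol\Sigma_y(k)$ we obtain
$$\|\mathbf E_k\|_2\le e:=\delta(3u/2)^{1-\iota}+\tau,\qquad\|\widehat{\mathbf S}-\mathbf W_y\|_2\le k_0(2\kappa e+e^2).\tag{S.4}$$

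*Part (i).* Let $\widehat{\mathbf v}$ be a column of $\widehat{\mathbf A}_j$, and let $\lambda$ be the eigenvalue of $\mathbf W_y$ of the same rank. Weyl's inequality gives
$$\rho_j\|(\mathbf I-\mathbf A_j\mathbf A_j^T)\widehat{\mathbf v}\|_2\le\|(\mathbf W_y-\lambda\mathbf I)\widehat{\mathbf v}\|_2\le2\|\widehat{\mathbf S}-\mathbf W_y\|_2.$$
Thus $\rho_jD_j\le6k_0\kappa e$ when $e\le\kappa$. When $e>\kappa$, the same bound follows from $\rho_j\le k_0\kappa^2$.

*Part (ii).* Suppose $\rho_j\ge16k_0\tau$. Then $\tau\le\kappa/16$ and $e\le2\tau$. By (S.4), $\|\mathbf T_k\|_2\le2\kappa$ and $\|\widehat{\mathbf S}-\mathbf W_y\|_2\le\rho_j/2$.

The eigenvalues of $\widehat{\mathbf S}$ not assigned to group $j$ are therefore at distance at least $\rho_j/2$ from those of $\mathbf W_{x,j}$. Apply this to an eigenbasis of $\mathbf W_y$ in $\mathcal M(\mathbf A_j)$. It gives
$$\rho_jp_j^{1/2}D_j\le2\|(\widehat{\mathbf S}-\mathbf W_y)\mathbf A_j\|_F\le4\kappa\sum_k\big(\|\mathbf E_k^T\mathbf A_j\|_F+\|\mathbf E_k\mathbf A_j\|_F\big).\tag{S.5}$$
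The second inequality uses $\widehat{\mathbf S}-\mathbf W_y=\sum_k\{\mathbf T_k\mathbf E_k^T+\mathbf E_k\boldsymbol\Sigma_y(k)^T\}$ and the invariance of $\mathcal M(\mathbf A_j)$ under $\boldsymbol\Sigma_y(k)^T$.

Call an index $i$ *clean* if $|\widehat\sigma(B')-\sigma|\le u'/2$ throughout row $i$ and column $i$, at all lags $1,\dots,k_0$. Let $\boldsymbol\Pi$ be the coordinate projection onto the other indices. Let $G'$ be the event of Proposition 1 at $\vartheta=\theta/2$, where the bound equals $p^{-1}n^{-10}$. For any nonrandom matrix $\mathbf X$ with $p$ rows,
$$\mathbb E\big(1_{G'}\|\boldsymbol\Pi\mathbf X\|_F^2\big)\le2k_0n^{-10}\|\mathbf X\|_F^2.\tag{S.6}$$

A moderate entry in a clean row satisfies $|\bar\sigma|\le\min(u,2|\sigma|)$. By (S.2), the absolute values of these entries sum to at most $2\delta u^{1-\iota}\le\tau$. So clean rows and columns are not crowded.

If both indices are clean, the entry is simply thresholded at $u'$. If only its column is clean, its error is still at most $|\sigma|$, whether it is kept or deleted. For clean $l$, therefore,
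$$|(\mathbf E_k)_{il}|\le\min(|\sigma^{(k)}_{il}|,3u'/2)+|\sigma^{(k)}_{il}|\,1\{i\text{ is not clean}\}.$$
By (S.2), the first term has Euclidean norm over $i$ at most $\delta^{1/2}(3u'/2)^{1-\iota/2}$. By Hölder's inequality, each column of $\mathbf A$ has $\ell_1$ norm at most $s_1^{1/(2-\iota)}$. Since $\|\mathbf E_k\|_2\le1$,
$$\|\mathbf E_k\mathbf A_j\|_F\le p_j^{1/2}s_1^{1/(2-\iota)}\delta^{1/2}(3u'/2)^{1-\iota/2}+\big\|\boldsymbol\Pi\,|\boldsymbol\Sigma_y(k)|\,|\mathbf A_j|\big\|_F+\|\boldsymbol\Pi\mathbf A_j\|_F.$$

The matrices following $\boldsymbol\Pi$ have Frobenius norm at most $\delta p_j^{1/2}$. Moreover $\delta\le\sqrt n$, because $\tau\le1$. By (S.6), on $G'$ each of the last two terms is at most $p_j^{1/2}/n$, except with probability $O(n^{-7})$. They are then no larger than the first term. The same argument applies to $\mathbf E_k^T$.

At most $1+1/(16\tau)\le n$ subseries have $\rho_j\ge16k_0\tau$. A union bound over them and (S.5) finish the proof. ∎

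### S.3. Proof of Theorem 2

A *sign* is a variable with values $\pm1$.

**Lemma 3.** *Let $0<b\le1/2$. Let $M$ be zero, or an integer at least 3 with $b^2M\le\log M$. Let $f:[1,\infty)\to(0,1)$ be nonincreasing, log-convex on $[\max(M,1),\infty)$, and such that $\sum_{s\ge1}sf(s)\le1/2$. There are $\beta\in[b/2,b]$ and a strictly stationary sequence $z_t$ of mean-zero signs with the following properties.*

(a) *The law of $(z_1,\dots,z_n)$ is at least $f(n)/2$ times the law of independent signs with mean $\beta$.*

(b) *The maximal correlation between $(z_t)_{t\le0}$ and $(z_t)_{t\ge k}$ is at most*
$$2M^2\sum_{s>k}f(s)^{1/2}+\frac2k\Big\{\sum_{s>\max(k,2M)}s\,\frac{f(s)^2}{f(s/2)^2}\Big\}^{1/2}.$$

*Proof.* For the finite intervals $I$ of integers, take independent Poisson variables $N_I$ with means $f(|I|)$. Let $\xi_t$ indicate that $N_I>0$ for some $I\ni t$, and put $\omega=\mathbb E\xi_t\le1/2$. Given all the counts, let the $z_t$ be independent signs with means $b(\xi_t-\omega)$. The event $N_{[1,n]}>0$ gives (a), with $\beta=b(1-\omega)$.

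For (b), let $\phi$ and $\psi$ be bounded functions of the past and the future, with unit $L^2$ norms. The intervals meeting both are $[1-u,k-1+v]$ with $u,v\ge1$. Given their counts $N^0$, the past and the future are independent.

Let $\bar\phi$ be the conditional mean of $\phi$ given all the counts. Let $\nabla_u\bar\phi$ be its change when $\xi$ is set to one on $[1-u,0]$. Put $a_u=\|\mathbb E(\nabla_u\bar\phi\mid N^0)\|_{L^2}$, and define $a'_v$ symmetrically for $\psi$.

Expand $\mathbb E(\phi\mid N^0)$ and $\mathbb E(\psi\mid N^0)$ in martingale differences, revealing one count at a time. Bound each difference by the Poisson Poincaré inequality, $\operatorname{Var}g(N)\le\mathbb EN\cdot\mathbb E\{g(N+1)-g(N)\}^2$. This yields
$$|\operatorname{Cov}(\phi,\psi)|\le\sum_{u,v\ge1}f(u+v+k-1)\,a_ua'_v.\tag{S.7}$$

We need two bounds on $a_u$. First, changing $u$ of the $\xi_t$ changes the conditional law of the signs by a likelihood ratio with second moment at most $(1+2b^2)^u$. Hence $a_u\le e^{b^2u}\le M$ for $u\le M$.

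Second, the variables $R_u=\sum_{w=0}^{k-1}N_{[1-u,w]}$ are independent of each other and of $N^0$. They are Poisson with means $\Lambda_u=\sum_{w=0}^{k-1}f(u+w)$. The identity $\mathbb E\{Ng(N)\}=\mathbb EN\cdot\mathbb Eg(N+1)$ gives
$$\mathbb E\{\bar\phi\,(R_u-\Lambda_u)\mid N^0\}=\Lambda_u\,\mathbb E(\nabla_u\bar\phi\mid N^0).$$
Bessel's inequality now yields $\sum_u\Lambda_ua_u^2\le1$. Both bounds hold for $a'_v$ too. In particular $a'_v\le f(v+k)^{-1/2}$.

The terms of (S.7) with $\min(u,v)\le M$ therefore total at most $2M^2\sum_{s>k}f(s)^{1/2}$.

For $u,v>M$, put $s=u+v+k-1$. We have $\Lambda_u\ge(k/2)f\{u+(k-1)/2\}$, so log-convexity gives $\Lambda_u\Lambda_v\ge(k/2)^2f(s/2)^2$. Fewer than $s$ pairs $(u,v)$ share a value of $s$. Cauchy–Schwarz gives the second term in (b). ∎

*Proof of Theorem 2.* Put
$$n_*=n^{\sqrt{1-\theta/2}},\qquad c_0=\frac a{2\log2},\qquad M=\lceil C_3n_*\rceil,$$
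where $C_3$ is a large constant. Then $\log p=c_0(\log^2n-\log^2n_*)$.

If $M\le n$, apply Lemma 3 with $b^2=M^{-1}\log M$ and
$$f(s)=\bar s^{\,-2a-6}\exp\{-c_0(\log^2\bar s-\log^2M)\},\qquad\bar s=\max(s,M).$$
Here $f(s)\le M^{-4}s^{-2a-2}$, and $f(s)/f(s/2)\le s^{-a}$ for $s\ge2M$. The bound in (b) is thus at most $C_ak^{-a}$. Moreover,
$$\log\{pf(n)\}=c_0(\log^2M-\log^2n_*)-(2a+6)\log n\ge2\log n$$
for large $C_3$. Put $\Lambda=2/f(n)$.

If $M>n$, let $z_t$ be independent fair signs. Put $\beta^2=(1-\iota)(2n)^{-1}\log n$ and $\Lambda=n^{(1-\iota)/2}$.

In both cases, the likelihood ratio of $n$ independent signs with mean $\beta$ against $(z_1,\dots,z_n)$ has second moment at most $\Lambda$. With $S=\lfloor\beta^{-\iota}\rfloor$, we also have
$$\beta\asymp(n_*^{-1}\log n)^{1/2},\qquad\Lambda S^2/p\to0,\qquad n\beta^4S\le n\beta^3\to0.\tag{S.8}$$
The last limit holds because $n_*\ge n^{1/\sqrt2}$ and $3/(2\sqrt2)>1$.

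*The models.* Let $\eta_t,\eta'_t$ be independent fair signs, and put
$$m_t=\frac{\eta_t+\eta_{t-1}}{\sqrt2},\qquad w_t=\frac{m_t+\eta'_t}{\sqrt2},\qquad v_t=\frac{m_t-\eta'_t}{\sqrt2}.$$
Let $J\subset\{2,\dots,p\}$ be empty or of size $S$. For $j\in J$, let $z_{j,t}$ be independent signs with mean $\beta$. For the other $j\ge2$, let $z_{j,\cdot}$ be a copy of $z$. Let $\mathbf g_t$ be independent $N(\mathbf 0,\mathbf I-\mathbf K_J)$ vectors, where $\mathbf K_J$ equals $\beta^2$ at the off-diagonal positions of $J\times J$ and is zero elsewhere. Take all these sources independent, and set
$$y_{1,t}=w_t,\qquad y_{j,t}=(v_tz_{j,t}+g_{j,t})/\sqrt2\quad(j\ge2).$$

The maximal correlation between two collections built from independent pairs of $\sigma$-fields is the largest of the individual maximal correlations. This is the Csáki–Fischer theorem; see Bradley (2005, Section 5). It gives Condition 2, and Condition 1 is immediate.

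Direct calculation shows that $\operatorname{Var}(\mathbf y_t)=\mathbf I$ and that the autocovariances vanish beyond lag one. With $\mathbf h_J=\mathbf e_1+\beta\mathbf 1_J/\sqrt2$,
$$\boldsymbol\Sigma_y(1)=\tfrac14\mathbf h_J\mathbf h_J^T+\zeta\sum_{j\notin J\cup\{1\}}\mathbf e_j\mathbf e_j^T,\qquad|\zeta|\le1/32.$$

Take $\mathbf A$ to be the reflection sending $\mathbf e_1$ to $-\mathbf h_J/\|\mathbf h_J\|_2$. It diagonalizes $\boldsymbol\Sigma_y(1)$. Each row and column has at most $S$ nonzero off-diagonal entries, all bounded by $\beta$. So we may take $s_1=s_2=2$ and all $p_j=1$, and $\rho_1\ge1/20$. The laws belong to $\mathcal P$, and the first subseries always has rank one.

For $J\ne\emptyset$, the line spanned by $\mathbf h_J$ is at distance at least
$$\beta(S/3)^{1/2}\ge\beta^{1-\iota/2}/\sqrt6\tag{S.9}$$
from the line spanned by $\mathbf e_1$.

*Indistinguishability.* Reveal $w,v,z,\mathbf g$ at times $1,\dots,n$. Let $L_J$ be the likelihood ratio against $J=\emptyset$, and put $R=|J\cap J'|$. The Gaussian part contributes the factor $\det(\mathbf I-\mathbf K_J\mathbf K_{J'})^{-n/2}$ to $\mathbb E_\emptyset(L_JL_{J'})$.

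Entrywise comparison with $\beta^2\mathbf 1_J\mathbf 1_J^T$ gives $\operatorname{tr}\{(\mathbf K_J\mathbf K_{J'})^s\}\le(\beta^4R^2)^s$ for all $s\ge1$. Expanding the log-determinant bounds the factor by $\exp(n\beta^4R^2)$, which is at most $e^R$ by (S.8). Hence $\mathbb E_\emptyset(L_JL_{J'})\le(e\Lambda)^R$.

For independent uniform sets $J,J'$ of size $S$, we have $\mathbb E\binom Rs\le\{S^2/(p-1)\}^s/s!$. Therefore
$$\mathbb E(e\Lambda)^R\le\exp\{e\Lambda S^2/(p-1)\}\to1.$$
So the total variation distance between the mixture over $J$ and the law with $J=\emptyset$ tends to zero. As $D$ is a metric, an estimate cannot be within less than half the distance (S.9) of both targets. Together with (S.8), this proves the theorem. ∎

### S.4. Proof of Theorem 3

Let $\mathbb F$ be a finite field of size $\mathfrak q\ge16$, and put $\lambda=\sqrt{\mathfrak q}/3$. A *flag* in $\mathbb F^N$ is a chain of subspaces $U_1\subset\dots\subset U_{N-1}$ with $\dim U_s=s$.

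**Lemma 4.** *Let $\Delta_1,\dots,\Delta_N$ be a uniformly random basis of $\mathbb F^N$. Fix two orderings of the indices, and let $S_s$ and $S'_s$ be their initial segments of size $s$. The spans of these segments form two flags.*

*Let $\phi$ be a function of the subspaces of the first flag at the levels in a set $\mathcal S\subset\{1,\dots,N-1\}$. Let $\psi$ be a function of the second flag. Suppose that both take values in $[0,1]$, and that $|S_s\triangle S'_t|\ge d_0$ for all $s\in\mathcal S$ and $1\le t<N$. Then*
$$|\operatorname{Cov}(\phi,\psi)|\le2N\lambda^{-d_0}.$$

*Proof.* Work in $L^2$ of the uniform law on flags. Let $P_s$ average over the $\mathfrak q+1$ choices of $U_s$ given the other subspaces, and let $Q_s=I-P_s$. If $|s-t|>1$, then $P_s$ and $P_t$ commute.

*Adjacent levels.* Let $|s-t|=1$. Given the other levels, the two subspaces form an incident point and line in a projective plane. The incidence matrix $\mathbf C$ satisfies $\mathbf C\mathbf C^T=\mathfrak q\mathbf I+\mathbf 1\mathbf 1^T$. So the eigenvalues of $P_sP_tP_s$ lie in $\{0,c^2,1\}$, where $c=\sqrt{\mathfrak q}/(\mathfrak q+1)\le1/4$.

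Two orthogonal projections split the space orthogonally into common invariant subspaces of dimension one or two. On the one-dimensional pieces they commute. On the irreducible two-dimensional pieces, $\|Q_tQ_s\|=c$. Writing $Q_tP_s=Q_t-Q_tQ_s$ on the latter and applying Minkowski's inequality, we obtain
$$\|Q_tP_sf\|\le\|Q_tf\|+c\|Q_sf\|.\tag{S.10}$$

It follows that replacing $f$ by $P_sf$ moves it by $\|Q_sf\|$ and lowers $\sum_t\|Q_tf\|$ by at least $\|Q_sf\|/2$. Repeat this, always choosing the $s$ that maximizes $\|Q_sf\|$. The iterates converge to a function fixed by every $P_s$. Any two flags are joined by changes of one level at a time, so the limit is the constant $\mathbb Ef$. Hence
$$\|f-\mathbb Ef\|\le2\sum_s\|Q_sf\|.\tag{S.11}$$

*Moving between the flags.* Pass from the first ordering to the second by adjacent transpositions, exchanging each pair of indices at most once. Let $F_0,\dots,F_\ell$ be the resulting flags, and put $f_i(F_i)=\mathbb E(\phi\mid F_i)$.

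Suppose that step $i+1$ exchanges $j$, in position $s$, with $j'$, in position $s+1$. Then $j$ precedes $j'$ in orderings $0$ and $i$. For $x\in\mathbb F$, the substitution $\Delta_{j'}\mapsto\Delta_{j'}+x\Delta_j$ therefore preserves $F_0$, $F_i$ and the law of the basis. As $x$ varies, $F_{i+1}$ runs through the $\mathfrak q$ flags that differ from $F_i$ exactly at level $s$. So $F_{i+1}$ is uniform on these flags given $(F_0,F_i)$, and
$$f_{i+1}=(P_s-Q_s/\mathfrak q)f_i.$$
Together with (S.10), this gives
$$\|Q_tf_{i+1}\|\le\begin{cases}\|Q_sf_i\|/\mathfrak q,&t=s,\\ \|Q_tf_i\|+(c+1/\mathfrak q)\|Q_sf_i\|,&|t-s|=1,\\ \|Q_tf_i\|,&|t-s|>1.\end{cases}$$

Let $d_{i,t}$ be the least size of the symmetric difference between the $t$th initial segment of ordering $i$ and any of $S'_1,\dots,S'_{N-1}$. Define
$$\Phi_i=\sum_t\lambda^{-d_{i,t}}\|Q_tf_i\|.$$
The step changes only $d_{i,s}$, by at most two, and $|d_{i,s\pm1}-d_{i,s}|\le1$. Since
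$$\lambda^2/\mathfrak q+2\lambda(c+1/\mathfrak q)\le\tfrac19+\tfrac23+\tfrac16<1,$$
we have $\Phi_{i+1}\le\Phi_i$.

Initially $Q_t\phi=0$ for $t\notin\mathcal S$, so $\Phi_0\le N\lambda^{-d_0}$. At the end $\Phi_\ell=\sum_t\|Q_tf_\ell\|$. Now (S.11) and Cauchy–Schwarz prove the lemma. ∎

*Proof of Theorem 3.* Fix a power of two $\mathfrak q\ge16$ so large that $\log\mathfrak q/(2\log\lambda)<\liminf\theta$.

*Step 1: a family of intervals.* Put $H=\lceil\log_2\nu\rceil$. For $0\le h\le\lfloor\nu\rfloor+H$, let
$$r_h=\Big\lceil\frac{ah+\sqrt\nu}{2\log_2\lambda}\Big\rceil.$$
Let $\mathcal I$ consist, for each such $h$, of the closed real intervals of length $2^h$ that meet $[0,n]$ and start at a multiple of $2^h/r_h$. Some member $I_0$ contains $[0,n]$.

Each point lies in at most
$$L=\sum_h(r_h+1)=\{1+o(1)\}\frac{a\nu^2}{4\log_2\lambda}$$
members. Put $d=\lceil(L+a\nu)/2\rceil$. Then for large $n$,
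$$\mathfrak q^{L-2d}\le n^{-a},\qquad 2\mathfrak q^d\le p.\tag{S.12}$$

*Step 2: a hidden process.* Regard $(\mathbf b,\mathbf b',c)\in E=\mathbb F^d\times\mathbb F^d\times\mathbb F$ as the equation
$$\mathbf b^T\boldsymbol\xi+\mathbf b'^T\boldsymbol\xi'+c=0$$
in $X=(\boldsymbol\xi,\boldsymbol\xi')\in\mathbb F^{2d}$. The parameter of the model is a fixed equation $\Delta_*=(\mathbf b_*,\mathbf b'_*,c_*)$ with $\mathbf b_*\ne0$ and $\mathbf b'_*\ne0$.

Attach independent uniform equations $\Delta_I\in E$ to the intervals $I\in\mathcal I$. Given these, draw the $X_t=(\boldsymbol\xi_t,\boldsymbol\xi'_t)$ independently. For $0\le t\le n$, take $X_t$ uniform among the common solutions of $\Delta_*$ and all $\Delta_I$ with $I\ni t$. If there is no common solution, or if $t\notin[0,n]$, take $X_t$ uniform among the solutions of $\Delta_*$.

Any translation of $\mathbb F^{2d}$ that preserves the hyperplane defined by $\Delta_*$ also preserves the law of the random equations. Hence every $X_t$ is marginally uniform on that hyperplane.

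*Step 3: mixing.* Consider the past $t\le t_1-k$ and the future $t\ge t_1$. They are independent unless $k\le t_1\le n$, which we now assume. Let $\mathcal W$ be the set of intervals containing $t_1$. Given their equations, the past and the future are independent.

The images of these equations in $E/\langle\Delta_*\rangle\cong\mathbb F^{2d}$ are independent and uniform. By (S.12), they are linearly independent except with probability at most $n^{-a}$. Conditioning on linear independence changes a covariance of $[0,1]$-valued variables by at most $3n^{-a}$. After conditioning, add further vectors to obtain a uniformly random basis.

Order $\mathcal W$ first by increasing left endpoint, and second by decreasing right endpoint. Put the added vectors last in both orderings. The conditional probability of a future event is a function of the second flag. The conditional probability of a past event depends only on the spans of the initial segments
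$$S(u)=\{I\in\mathcal W:t_1-u\in I\},\qquad k\le u\le t_1,$$
of the first ordering. These segments contain $I_0$ and have size at most $L<2d$.

Let $S'$ be an initial segment of the second ordering. For some $v\ge0$, it contains all members of $\mathcal W$ that end after $t_1+v$, and none that end before $t_1+v$.

The members of $\mathcal W$ of length $2^h$ end at $t_1+x$, where $x$ runs over a lattice of step $2^h/r_h$ in $[0,2^h]$. Such a member belongs to $S(u)$ exactly when $x\le2^h-u$. It therefore lies in $S(u)\triangle S'$ if
$$0<x<\min(v,2^h-u)\quad\text{or}\quad\max(v,2^h-u)<x<2^h.$$
With $\mu_h(s)=\min(s2^{-h},1)$, the number of these members is at least
$$r_h\big[\{\mu_h(u+v)-\mu_h(u)\}+\{\mu_h(u+v)-\mu_h(v)\}\big]-2.$$

Put $\omega_h(s)=\mu_h(s)-\mu_h(s/2)=\mu_h(s)-\mu_{h+1}(s)$. If $v\le3u$, concavity shows that the square bracket is at least $2\omega_h(u+v)$. If $v>3u$, its first part alone is at least $\omega_h(2u)+\omega_h(4u)$.

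Let $h_0=\lfloor\log_2u\rfloor$. For $u\le s\le4u$, telescoping gives
$$\sum_{h=h_0}^{h_0+H}\omega_h(s)\ge1-4/\nu.$$
Since $r_h$ is nondecreasing and is $O(\nu)$, in both cases
$$|S(u)\triangle S'|\ge2r_{h_0}(1-4/\nu)-2(H+1)\ge2r_{\lfloor\log_2k\rfloor}-O(\log\nu).$$
By Lemma 4, the mixing coefficient of $X$ at lag $k$ is at most
$$3n^{-a}+4d\,(2/k)^a\,2^{-\sqrt\nu+O(\log\nu)}\le(3+2^a)k^{-a}\tag{S.13}$$
for large $n$.

*Step 4: the observed series.* Let $\mathcal R$ contain one nonzero vector from each line through the origin in $\mathbb F^d$. Rescale $\Delta_*$ so that $\mathbf b_*\in\mathcal R$. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character, and let $w_t$ be independent fair signs. Define two groups of components by
$$z_{\mathbf b,t}=w_t\,\chi(\mathbf b^T\boldsymbol\xi_t)\quad(\mathbf b\in\mathcal R),\qquad z'_{\mathbf b',t}=w_{t-1}\,\chi(\mathbf b'^T\boldsymbol\xi'_{t-1})\quad(\mathbf b'\in\mathbb F^d).$$
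By (S.12) there are at most $p$ of them. Complete them to a $p$-vector $\mathbf z_t$ with independent fair signs. With further vectors $\boldsymbol\eta_t$ of independent fair signs, put
$$\mathbf y_t=\mathbf z_t/\sqrt2+(\boldsymbol\eta_t+\boldsymbol\eta_{t-1})/2.$$
This series has mean zero and components bounded by 2. It satisfies Condition 2 by (S.13).

Because $X_t$ is uniform on the hyperplane, $\mathbb E\chi(\mathbf b^T\boldsymbol\xi_t+\mathbf b'^T\boldsymbol\xi'_t)$ vanishes unless $(\mathbf b,\mathbf b')$ is a multiple of $(\mathbf b_*,\mathbf b'_*)$. Let $i$ and $j$ be the positions of the components $z_{\mathbf b_*}$ and $z'_{\mathbf b'_*}$. It follows that $\mathbf y_t$ is weakly stationary, with
$$\operatorname{Var}(\mathbf y_t)=\mathbf I,\qquad\boldsymbol\Sigma_y(1)=\tfrac14\mathbf I\pm\tfrac12\mathbf e_j\mathbf e_i^T,\qquad\boldsymbol\Sigma_y(k)=\mathbf 0\quad(k\ge2).$$

Thus $\{i,j\}$ is one subseries, and all the others are scalar. Its eigenvalues in $\mathbf W_y$ are $1+(3\pm2\sqrt2)/16$, of ranks $1$ and $p$. The remaining eigenvalues equal $1+1/16$. Hence $\rho_1>1/20$ and $\delta=2$, and the law belongs to $\mathcal P$.

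*Step 5: the true equation cannot be identified.* Draw $\Delta_*$ uniformly from $E$. Modify the experiment so that $X_t$ is uniform on $\mathbb F^{2d}$ whenever its system has no solution.

The modification matters only if $\mathbf b_*=0$, or $\mathbf b'_*=0$, or the linear parts of some system are dependent. The probability of this is at most
$$2\mathfrak q^{-d}+(n+1)\mathfrak q^{L+1-2d},$$
which tends to zero because $a>1$.

The observations depend on the hidden process only through $X_0,\dots,X_n$. In the modified experiment, $\Delta_*$ and $\Delta_{I_0}$ enter these variables symmetrically. The two equations are therefore exchangeable given the observations.

Each equation determines a pair of components, and so a coordinate plane. With probability tending to one, the two pairs are disjoint and the planes are orthogonal. The distances $D',D''$ from any plane to two orthogonal planes satisfy
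$$(1-D'^2)+(1-D''^2)\le1.$$
So one of them is at least $2^{-1/2}$. By exchangeability, any estimator is at least this far from the true plane with average probability at least $1/2-o(1)$. The supremum over $\Delta_*$ is at least this average. ∎

### S.5. Proof of Theorem 4

*Part (i).* Lemma 1 applies under Condition 4. Write $B=2L$ with $L=2^K$. If half the batches are bad for an entry, one parity class contains at least $L/2$ bad batches.

Arrange the $L$ batches of that class as the leaves of a binary tree. At each node of depth $d<K$, discard the last $\lfloor\gamma_dL2^{-d}\rfloor$ batches of its left half, where
$$\gamma_d=c_r2^{-d(1/r-1)}\quad(r<1),\qquad\gamma_d=1/(4\nu)\quad(r=1).$$
Choose $c_r$ so that $\sum_d\gamma_d\le1/4$. At most $L/4$ batches are then discarded.

The retained halves of a node at depth $d$ are at least $\gamma_dn2^{-d}/4$ time units apart. If the constant $c$ in the theorem is small, Condition 4 bounds their mixing coefficient by $256^{-L2^{-d}}$.

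Let $M_d$ be the largest value of $\mathbb E\,256^S$ over the nodes of depth $d$, where $S$ counts the retained bad batches below the node. The covariance inequality for nonnegative variables gives $M_d\le M_{d+1}^2+1$. Hence $M_d+1\le(M_{d+1}+1)^2$. Since $M_K\le2$, we obtain $M_0\le3^L$.

At least $L/4$ retained batches are therefore bad with probability at most $(3/4)^L$. This is $o(p^{-2})$, because $L\ge8\log p$. So with probability tending to one, every median is within $u/4$ of its target. Section S.2 now applies with all indices clean.

*Part (ii).* Apply Lemma 3 with $M=0$, $b=1/2$ and $f(s)=\exp(-C_4s^r)$. For large $C_4$, the bound in (b) is at most $\exp(-K_4k^r)$. Use the models of Section S.3 with $S=1$, so that $\mathbf K_J=\mathbf 0$.

The chi-square divergence of their mixture from the law with $J=\emptyset$ is at most $2/\{(p-1)f(n)\}$. It tends to zero when $\log p\ge2C_4n^r$. The targets remain at distance at least $\beta/\sqrt3\ge1/(4\sqrt3)$, so no estimator is uniformly consistent. ∎
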